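# Online Label Propagation on Graphs in Polylogarithmic Time per Round after Preprocessing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label propagation predicts at a node the expected label of the first labeled node that a random walk reaches. In online learning and selective sampling the labeled set keeps changing, and recomputation is usually made affordable by a low-rank kernel or a simpler graph. We show that the predictions on the full graph can be maintained to additive error $\epsilon$ at every requested node, with high probability. We assume that the graph is fixed and that the operations do not depend on the random choices of the algorithm.

Our first data structure works for every Markov chain on $n$ states, and hence for directed graphs with arbitrary weights. After $\tilde O(n^3/\epsilon^2)$ expected preprocessing, it uses $\tilde O(n/\epsilon^2)$ space and supports label insertions, label deletions and predictions in $\tilde O(1/\epsilon^2)$ worst-case time. For connected undirected graphs with $m$ edges and polynomially bounded weights, we give a second construction. It processes all $n$ nodes online in $\tilde O(m/\epsilon^4)$ expected total time, preprocessing included. Its analysis shows that sampling edges by effective resistance preserves a bounded harmonic function at every node. As applications, we obtain an online learner and a selective sampler on undirected graphs that run in near-linear expected total time and have full-rank mistake, regret and label complexity bounds.

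**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; E.1 [Data Structures]: Graphs and networks

**General Terms:** Algorithms, Theory

**Keywords:** Label propagation, Online learning on graphs, Selective sampling, Random walks, Dynamic data structures

## 1. INTRODUCTION

The harmonic function method [25] and Learning with Local and Global Consistency (LLGC) [24] are standard ways to classify the nodes of a graph. Both solve a linear system whose solution averages the known labels over random walks. When labels arrive one at a time, the system changes in every round. A fast Laplacian solver [18] then spends $\tilde O(m)$ time per round, or $\tilde O(mn)$ on the whole graph.

Gu, Aggarwal, Liu and Han [10] turned LLGC into an online learner and a selective sampler. Their updates take $O(n^2)$ time with the full graph kernel. They therefore keep only $d$ eigenvectors, which reduces the cost to $O(d^2)$. Their experiments show the price: accuracy improves with $d$, while the running time grows.

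This raises the question of whether the trade-off is inherent. Can the predictions of label propagation itself be maintained in nearly constant time per round, without assuming low rank, expansion or cluster structure? We prove that they can, to additive error $\epsilon$, when the graph is fixed and the operations are independent of the algorithm's coins.

We make three contributions.

1. For **every Markov chain**, we support label insertions, label deletions and predictions in $\tilde O(\epsilon^{-2})$ worst-case time, after $\tilde O(n^3\epsilon^{-2})$ expected preprocessing (Theorem 3). The walks from all starting states can be assembled from stored pieces so that each walk uses few pieces and each state lies in few pieces.
2. For **connected undirected graphs** with polynomially bounded weights, we reduce the expected preprocessing time to $\tilde O(m\epsilon^{-4})$ (Theorem 6). Here the update bound is on the sum over all nodes. The main tool is a pointwise guarantee for resistance sampling (Lemma 4).
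3. We run online LLGC at full rank in near-linear expected total time, and give a selective sampler with the same running time (Theorems 8 and 9).

Section 2 discusses earlier work. Section 3 treats arbitrary Markov chains, and Section 4 gives the near-linear construction. Section 5 contains the learning algorithms, and Section 6 concludes.

### 1.1 Notation

The node set is $V$, with $n=|V|\ge2$. Matrices are bold capitals, and $\mathbf e_v$ is a standard basis vector. For an undirected graph, $\mathbf L$ is the Laplacian. For an edge $e=(a,b)$ we write $\nabla f(e)=f(a)-f(b)$. We set $\mathcal E(f,g)=\sum_ew_e\nabla f(e)\nabla g(e)$ and $\mathcal E(f)=\mathcal E(f,f)$.

The notation $\tilde O$ hides polylogarithmic factors in the problem parameters. Real arithmetic and random draws have unit cost.

We use two inequalities for independent symmetric $n\times n$ random matrices $\mathbf X_i$ [20].

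- *Bernstein.* If $\mathbb E\mathbf X_i=0$, $\|\mathbf X_i\|\le b$ and $\|\sum_i\mathbb E\mathbf X_i^2\|\le\sigma^2$, then $\Pr(\|\sum_i\mathbf X_i\|\ge t)\le2n\exp(-t^2/(2\sigma^2+2bt/3))$.
- *Chernoff.* If $0\preceq\mathbf X_i\preceq b\mathbf I$ and $\sum_i\mathbb E\mathbf X_i=\mathbf I$, then $\sum_i\mathbf X_i\succeq\mathbf I/2$ with probability at least $1-n\exp(-1/(8b))$.

## 2. RELATED WORK

We review fast online learning on graphs, dynamic Laplacian solvers, and the sampling ideas that we use.

### 2.1 Online Learning on Graphs

The graph perceptron [12] and the second-order methods of [10] work with the Laplacian kernel. Faster methods replace the graph by a spanning tree [5], quantize it [21], or approximate kernel columns locally [23]. Spectral sparsification has also been used to speed up batch learning [3]. To our knowledge, no earlier method reproduces each label propagation prediction on every graph in polylogarithmic time per round.

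### 2.2 Dynamic Laplacian Solvers

Durfee, Gao, Goranci and Peng [9] maintain an approximate solution of a Laplacian system in $\tilde O(n^{11/12}\epsilon^{-5})$ expected amortized time on bounded-degree unweighted graphs. Recent work maintains effective resistances under edge insertions in subpolynomial time [26]. These results allow the edges to change, which ours do not.

Their guarantees concern energies, however, and do not determine individual predictions. Merge the positive nodes into a node $p$ and the negative nodes into a node $q$. The prediction at $v$ is then $(R(v,q)-R(v,p))/R(p,q)$, where $R$ is effective resistance. The denominator can be smaller than the other two resistances by a factor of order $n$, so $(1\pm\epsilon)$ approximations do not suffice.

### 2.3 Stored Walks and Sparsification

Storing and stitching walk segments is a known technique for PageRank [2, 8]. The Schur complement structure of [9] stores walks that stop at random terminals. Our choice of terminals in Section 3 adapts the landmark selection of Thorup and Zwick [19].

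Section 4 uses repeated squaring [6, 14, 15], sampling by effective resistance [17], and a weighting rule modeled on Kyng and Sachdeva [13]. Its logarithmic energy estimate is related to the localization of electrical flows [16]. The new point is that this sampling preserves first-hit probabilities from every starting node. Section 5 combines the variance criterion of [4, 10] with online leverage sampling [7].

## 3. LABEL PROPAGATION WITH STORED WALKS

In this section the graph is given by an arbitrary transition matrix $\mathbf P$ on $V$.

### 3.1 Problem Definition

Let $S\subseteq V$ be labeled by $y:S\to[-1,1]$. Run the chain from $v$. Its *outcome* is the label of the first state of $S$ that it visits, or $0$ if there is none. Let $h(v)$ be the expected outcome. On a connected undirected graph with $S\ne\emptyset$, this is the harmonic solution of [25].

Initially $S=\emptyset$. An *update* inserts, deletes or changes one label. A *prediction* asks for $h(v)$. A sequence of operations is *oblivious* if it is independent of the coins of the data structure. We allow at most $T$ operations, fix $\epsilon,\eta\in(0,1)$, and put
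$$N=\lceil8\epsilon^{-2}\ln(4T/\eta)\rceil.$$

### 3.2 Algorithm

Consider a trajectory and a set $C$. The *list* of the trajectory up to $C$ consists of the distinct states visited strictly before it enters $C$, in order of first visit. Its *end* is the state at which it enters $C$, or $\bot$ if it never does. A trajectory that starts in $C$ has an empty list.

The oracle uses *levels* $C_0=V,C_1,\dots,C_J$ and $C_{J+1}=\emptyset$, which need not be nested.

---
**Algorithm 1** Label Propagation Oracle

**Preprocess.** For each of $N$ copies, each $j\le J$ and each $x\in C_j$, draw an independent trajectory from $x$. Store its list and its end up to $C_{j+1}$. For each state, record where it occurs in the lists.

**Update at $z$.** Every list keeps the positions of its labeled states in a balanced search tree, with the minimum cached. Update the trees of the lists that contain $z$.

**Predict at $v$.** In each copy, set $x=v$ and do the following for $j=0,\dots,J$.
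- If the level-$j$ list of $x$ contains a labeled state, output the first such label and stop.
- Otherwise replace $x$ by the end of that list, and stop if this is $\bot$.

A copy that finds no label outputs $0$. Return the average of the $N$ outputs.

---

The cost of an update depends on how many lists contain $z$. Define the *load*
$$\ell_j(z)=\sum_{x\in C_j}\Pr(\text{the chain from $x$ visits $z$ strictly before entering }C_{j+1}).$$
Uniformly random levels can leave a hub with linear load. Algorithm 2 avoids this by sampling again among the states that still look overloaded. Let $k=\lceil3\log_2n\rceil$.

---
**Algorithm 2** Choice of $C_{j+1}$ given $C_j$

If $|C_j|\le32k$, set $J=j$ and return $\emptyset$.

Otherwise set $s=\lfloor|C_j|/(2k)\rfloor$, $C=\emptyset$ and $Z=V$. Repeat the following $k$ times, stopping early if $Z=\emptyset$.
1. Add to $C$ a set of $s$ independent uniform samples from $Z$.
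2. Draw one fresh trajectory from each $x\in C_j$, and form its list up to $C$.
3. Remove from $Z$ every state that occurs in at most $16k$ of these lists.

Return $C$.

---

### 3.3 Theoretical Analysis

We need two lemmas. The first says that random terminals stop any trajectory early.

**Lemma 1** *Let $\nu$ be a nonzero measure on $V$, and let $C$ consist of $s$ independent samples from $\nu/\nu(V)$. For any fixed trajectory, the expected $\nu$-measure of its list up to $C$ is at most $\nu(V)/s$.*

Proof. Let $u_1,u_2,\dots$ be the distinct states in order of first visit, and put $p_i=\nu(\{u_1,\dots,u_i\})/\nu(V)$ and $p_0=0$. The state $u_i$ is in the list with probability $(1-p_i)^s$. Moreover,
$$\sum_i(p_i-p_{i-1})(1-p_i)^s\le\int_0^1(1-p)^s\,dp\le1/s.\qquad\square$$

The second lemma bounds all loads at once.

**Lemma 2** *Algorithm 2 gives $J\le\log_2n$. With probability at least $1-n^{-4}/2$, we have $\ell_j(z)\le32k$ for all $j$ and $z$.*

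Proof. We have $|C_{j+1}|\le ks\le|C_j|/2$, which bounds $J$. At the last level, every load is at most $|C_J|\le32k$.

Consider an earlier level. There $|C_j|/s\le4k$. Apply Lemma 1 with the counting measure on $Z$. In one repetition, the expected total number of occurrences of states of $Z$ in the lists is at most $4k|Z|$. By Markov's inequality, the expected new size of $Z$ is at most $|Z|/4$. Hence $Z$ is nonempty at the end with probability at most $n4^{-k}\le n^{-5}$.

Given $C$, the number of lists containing $z$ is a sum of independent indicators whose mean is the current load of $z$. If this mean exceeds $32k$, the scalar Chernoff bound shows that $z$ is removed with probability at most $e^{-4k}\le n^{-17}$. Loads only decrease as $C$ grows.

The total failure probability is therefore at most $(n^{-5}+kn^{-16})\log_2n$. Failure is possible only when $n>32k$, and then this is at most $n^{-4}/2$. □

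**Theorem 3** *(Arbitrary Markov Chains) For every transition matrix on $n$ states, Algorithms 1 and 2 have the following properties.*

*(a) For every oblivious sequence of at most $T$ operations, with probability at least $1-\eta$ all predictions are within $\epsilon$ of $h$.*

*(b) With probability at least $1-n^{-4}$, the oracle occupies $O(nN\log^2n)$ words, every update takes $O(N\log^3n)$ time, and every prediction takes $O(N\log n)$ time.*

*(c) The expected preprocessing time is $O(n^3(N+\log n)\log^2n)$.*

Proof. (a) Condition on the levels, and fix $S$, $y$ and $v$. A prediction uses at most one trajectory from each level of a copy. These trajectories are independent, and each is cut at a stopping time. By the strong Markov property, their concatenation is a trajectory of the chain from $v$.

Deleting repeated visits does not change the first labeled state. The $N$ outputs are thus independent, lie in $[-1,1]$, and have mean $h(v)$. By Hoeffding's inequality, their average errs by more than $\epsilon/2$ with probability at most $\eta/(2T)$. Take a union bound over the predictions.

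(b) Condition on levels that satisfy Lemma 2. The number of stored lists containing $z$ is a sum of independent indicators with mean at most $32kN(J+1)$. It exceeds twice that bound with probability at most $e^{-32k/3}\le n^{-46}$.

So, with the stated probability, every state lies in $O(N\log^2n)$ lists. This gives the space bound. An update spends $O(\log n)$ time on each of these lists, and a prediction spends constant time per level and copy.

(c) A list can be sampled without simulating repeated visits. Let $U$ be the set of states listed so far. Maintain the probability $H_U(u,x)$ that the chain from $u\in U$ first leaves $U$ at $x$. When a state $z$ joins $U$, compute for $x\notin U$
$$q(x)=P(z,x)+\sum_{u\in U}P(z,u)H_U(u,x).$$
Then, for $x\notin U\cup\{z\}$,
$$H_{U\cup\{z\}}(z,x)=\frac{q(x)}{1-q(z)},\qquad H_{U\cup\{z\}}(u,x)=H_U(u,x)+H_U(u,z)H_{U\cup\{z\}}(z,x).$$
The first expression is read as $0$ if $q(z)=1$. Draw the next state from the row of $z$, assigning the missing mass to $\bot$. This costs $O(n^2)$ per list entry.

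Call one list from each $x\in C_j$ a *batch*. There are at most $(J+1)(k+N)$ batches. For $j<J$, every stopping set contains the first $s$ samples, which are uniform on $V$. By Lemma 1, a batch then has at most $4kn$ entries in expectation. For $j=J$ it has at most $32kn$ entries. Multiplying these bounds proves (c). □

For $T$ and $1/\eta$ polynomial in $n$, updates take $O(\epsilon^{-2}\log^4n)$ time and predictions take $O(\epsilon^{-2}\log^2n)$ time. These bounds do not depend on the number of edges, the weights or the mixing time. Since each copy returns an actual labeled state, the same oracle serves multiclass problems.

The polynomial dependence on $1/\epsilon$ is unlikely to be removable. Given an $n\times n$ Boolean matrix, form its bipartite graph and label the column nodes by a Boolean vector. At a nonzero row, $h$ is $0$ or at least $1/n$, according to the corresponding entry of the Boolean product. With $\epsilon=1/(3n)$, one product costs $2n$ operations. Time $\epsilon^{-1+c}n^{o(1)}$ per operation after polynomial preprocessing, for any $c>0$, would thus refute the online matrix-vector conjecture [11].

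Constant time is also too much to expect. On a tree directed toward its root, our problem contains the marked ancestor problem. That problem requires $\Omega(\log n/\log\log n)$ query time in the cell probe model when updates are polylogarithmic [1].

## 4. NEAR-LINEAR PREPROCESSING ON UNDIRECTED GRAPHS

Now let $G$ be connected and undirected, with $m$ edges and weights in $[1,W]$. Simulating the trajectories of Algorithm 1 step by step takes quadratic time even on a path. We replace them by *pseudo-walks*, which are stored in compressed form and reuse the same segments many times.

### 4.1 Algorithm

We use the parameters
$$\Lambda=2\ln\frac{2nWT}{\epsilon\eta},\qquad J=\lceil\log_2n\rceil,\qquad\epsilon'=\frac{\epsilon}{2J+2},$$
$$M=\lceil17\Lambda\rceil,\qquad\delta=\frac{\epsilon'}{216\Lambda^2},\qquad\rho=\left\lceil\frac{1050\Lambda}{\delta^2}\right\rceil.$$
Note that $\Lambda\ge\max\{1,\ln(nW/\epsilon')\}$ and $M\delta\le1/12$.

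A *strand* is a walk in $G$ with a positive weight. The walk may stay in place. A strand gives two *arcs*, one for each direction, and both carry its weight. An arc $\alpha$ starts at $\alpha^-$, ends at $\alpha^+$ and has weight $w_\alpha$.

A *walk graph* is a finite collection of strands. The degree $d(u)$ is the total weight of the arcs starting at $u$. A *random arc from $u$* is one of these arcs, chosen with probability $w_\alpha/d(u)$.

The walk graph $\mathcal G_0$ has $\rho$ strands of weight $w_e/\rho$ for each edge $e$. It also has $\rho$ strands $(u,u)$ of weight $d_G(u)/(2\rho)$ at each node $u$, where $d_G$ is the weighted degree in $G$. Thus $d_0=2d_G$. Algorithm 3 produces $\mathcal G_1,\dots,\mathcal G_M$.

---
**Algorithm 3** Sampled Squaring, from $\mathcal G_i$ to $\mathcal G_{i+1}$

Make the following independent draws in $\mathcal G_i$.
1. For each strand, let $\alpha$ be one of its two arcs, chosen uniformly. Let $\beta$ be a random arc from $\alpha^+$.
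2. For each node $u$, repeat $\rho$ times: let $\alpha$ be a random arc from $u$, and let $\beta$ be a random arc from $\alpha^+$.

For each drawn pair, put the concatenation $\alpha\beta$ into $\mathcal G_{i+1}$, stored as two pointers. Its weight $\omega$ is given by
$$\frac1\omega=\frac12\Big(\frac1{w_\alpha}+\frac1{w_\beta}\Big)+\rho\Big(\frac1{d_i(\alpha^-)}+\frac1{d_i(\beta^+)}\Big).\tag{1}$$

---

A *pseudo-walk from $x$* is the concatenation of $M$ successive random arcs of $\mathcal G_M$, starting at $x$. Its list, end and outcome are defined as for a trajectory.

We choose the levels independently of the walk graphs. Let $\nu(u)$ be $M+1$ plus the number of edges at $u$, so that $\nu(V)=O(m\Lambda)$. For $1\le j\le J$, let $C_j$ consist of $\lceil n/2^j\rceil$ independent samples from $\nu/\nu(V)$. As before, $C_0=V$ and $C_{J+1}=\emptyset$. We then run Algorithm 1 with pseudo-walks in place of trajectories.

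### 4.2 Theoretical Analysis

We first study sampling on an ordinary graph $H$ with a labeled set $S$ that meets every component. Put $U=V\setminus S$. Let $\mathbf Q$ be the principal submatrix of the Laplacian on $U$, and let $\mathbf K=\mathbf Q^{-1}$. Vectors on $U$ are extended by zero on $S$. In particular, we read $\mathbf e_z$ as zero for $z\in S$.

For $e=(a,b)$, put $R_e=(\mathbf e_a-\mathbf e_b)^\top\mathbf K(\mathbf e_a-\mathbf e_b)$. This is the effective resistance after $S$ is merged into one node, so it obeys the triangle inequality. We also use the standard fact that $K_{ab}/K_{aa}$ is the probability that the walk from $b$ reaches $a$ before $S$.

**Lemma 4** *(Pointwise Sampling) Let $h$ be the harmonic extension in $H$ of fixed labels in $[-1,1]$. Let $\tilde H$ be a sum of independent random graphs, each with at most two edges, such that $\mathbb E\tilde H=H$. Suppose that an edge $e$ occurs in a summand only with weights $\omega$ satisfying $\omega R_e\le\lambda$.*

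*For $0<\delta\le1/2$, the following hold with probability at least $1-4n\exp(-\delta^2/(75\lambda))$:*
$$(1-\delta)\mathbf Q\preceq\tilde{\mathbf Q}\preceq(1+\delta)\mathbf Q,\qquad|\tilde h(v)-h(v)|\le\delta\Big(2+\tfrac12\ln(\tilde\kappa\tilde K_{vv})\Big)\quad\text{for all }v\in U.$$
*Here tildes refer to $\tilde H$, and $\tilde\kappa$ is the total weight of its edges between $U$ and $S$.*

Proof. We begin with two deterministic inequalities for $H$. The first is
$$|\nabla h(e)|\max(K_{aa},K_{bb})\le2R_e.\tag{2}$$
Assume $K_{aa}\ge K_{bb}$. The walk from $b$ reaches $S$ before $a$ with probability $1-K_{ab}/K_{aa}$. Hence $|\nabla h(e)|\le2(K_{aa}-K_{ab})/K_{aa}$. Since $K_{bb}\ge K_{ab}$, we have $K_{aa}-K_{ab}\le R_e$, which gives (2).

The second is that, for every $\varphi$ vanishing on $S$,
$$F:=\sum_{e=(a,b)}w_e\nabla h(e)^2(\varphi(a)+\varphi(b))^2\le16\,\varphi^\top\mathbf Q\varphi.\tag{3}$$
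Harmonicity gives $\sum_ew_e\nabla(\varphi^2h)\nabla h=0$. On each edge,
$$\nabla(\varphi^2h)=\frac{\varphi(a)^2+\varphi(b)^2}{2}\nabla h+\frac{h(a)+h(b)}2\,(\varphi(a)+\varphi(b))\nabla\varphi.$$
Using $|h|\le1$ and the Cauchy–Schwarz inequality, we get $F/4\le\sqrt F\sqrt{\varphi^\top\mathbf Q\varphi}$. This proves (3).

Now let $\xi$ be the restriction to $U$ of $\tilde{\mathbf L}h$. It has mean zero. We show that the diagonal matrix $\mathrm{diag}(\xi)$ is small relative to $\mathbf Q$.

For $e=(a,b)$, put $\mathbf c=\mathbf K^{1/2}(\mathbf e_a-\mathbf e_b)$ and $\mathbf s=\mathbf K^{1/2}(\mathbf e_a+\mathbf e_b)$. An occurrence of $e$ with weight $\omega$ contributes
$$\mathbf Y=\tfrac12\,\omega\nabla h(e)\,(\mathbf c\mathbf s^\top+\mathbf s\mathbf c^\top)$$
to $\mathbf K^{1/2}\mathrm{diag}(\xi)\mathbf K^{1/2}$. We have $\|\mathbf c\|^2=R_e$ and $\|\mathbf s\|^2\le4\max(K_{aa},K_{bb})$. By (2) and $|\nabla h|\le2$, it follows that $\nabla h(e)^2\|\mathbf s\|^2\le16R_e$. Therefore $\|\mathbf Y\|\le4\lambda$, and
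$$\mathbf Y^2\preceq\tfrac12\omega^2\nabla h(e)^2\big(\|\mathbf s\|^2\mathbf c\mathbf c^\top+\|\mathbf c\|^2\mathbf s\mathbf s^\top\big)\preceq\tfrac12\lambda\omega\big(16\,\mathbf c\mathbf c^\top+\nabla h(e)^2\mathbf s\mathbf s^\top\big).$$
By $\mathbb E\tilde H=H$ and (3), the expected sum of the right-hand side over all occurrences is at most $16\lambda\mathbf I$.

Each independent summand has at most two edges. After centering, the summands thus have norm at most $16\lambda$ and total variance at most $32\lambda$. Bernstein's inequality gives
$$-\delta\mathbf Q\preceq\mathrm{diag}(\xi)\preceq\delta\mathbf Q\tag{4}$$
except with probability $2n\exp(-\delta^2/(75\lambda))$. The centered summands of $\mathbf K^{1/2}\tilde{\mathbf Q}\mathbf K^{1/2}$ have norm and total variance at most $2\lambda$. So the spectral approximation fails with at most the same probability.

Assume that both events hold. Fix $v\in U$, and put $g=\tilde{\mathbf K}\mathbf e_v\ge0$ and $\varphi=\sqrt g$. Since $h-\tilde h=\tilde{\mathbf K}\xi$ on $U$, inequality (4) gives
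$$|h(v)-\tilde h(v)|=|\varphi^\top\mathrm{diag}(\xi)\varphi|\le\delta\,\varphi^\top\mathbf Q\varphi\le2\delta\,\varphi^\top\tilde{\mathbf Q}\varphi.$$

It remains to bound the energy of $\sqrt g$. Let $\kappa(a)$ be the weight from $a$ to $S$ in $\tilde H$. The edges to $S$ contribute $\sum_a\kappa(a)g(a)=1$.

The function $g$ is positive on the component of $v$ in $\tilde H[U]$ and zero elsewhere. On that component, use $(\nabla\sqrt g)^2\le\frac14\nabla g\,\nabla\ln g$ and sum by parts. The remaining edges then contribute at most
$$\frac14\sum_a\kappa(a)g(a)\ln\frac{g(v)}{g(a)}\le\frac14\ln\big(\tilde\kappa\,g(v)\big),$$
by Jensen's inequality. Since $g(v)=\tilde K_{vv}$, the lemma follows. □

We now apply Lemma 4 once for each squaring.

**Lemma 5** *Fix a nonempty set $S$ with labels in $[-1,1]$, and let $h$ be their harmonic extension in $G$. With probability at least $1-e^{-\Lambda}$ over $\mathcal G_1,\dots,\mathcal G_M$, the expected outcome of a pseudo-walk from $x$ is within $\epsilon'$ of $h(x)$ for every $x$.*

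Proof. The claim is trivial for $x\in S$, so assume $U=V\setminus S\ne\emptyset$. Call an arc *live* if it avoids $S$.

Any reversal-invariant weighting of arcs induces an ordinary graph as follows. A live arc $\alpha$ gives an edge of weight $w_\alpha/2$ between its ends. Any other arc that starts in $U$ gives an edge of weight $w_\alpha$ from its start to its first node in $S$. A strand therefore gives at most two edges, each with the weight of the strand.

Let $\mathbf Q_i$, $\mathbf K_i$ and $h_i$ refer to the graph induced by $\mathcal G_i$. Then $\mathbf Q_i=\mathbf D_i-\mathbf B_i$, where $\mathbf D_i$ holds the degrees on $U$ and $B_i(u,u')$ is the weight of the live arcs from $u$ to $u'$. Also $h_0=h$.

*The exact square.* Give weight $w_\alpha w_\beta/d_i(\alpha^+)$ to each concatenation $\alpha\beta$. This weighting has the same degrees as $\mathcal G_i$. It describes two steps of the same absorbed chain, so it has the same harmonic function $h_i$. Its matrices are
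$$\mathbf Q'=\mathbf D_i-\mathbf B_i\mathbf D_i^{-1}\mathbf B_i,\qquad\mathbf K'=\tfrac12\big(\mathbf K_i+(\mathbf D_i+\mathbf B_i)^{-1}\big).\tag{5}$$
The second identity comes from $\frac1{1-x^2}=\frac12\big(\frac1{1-x}+\frac1{1+x}\big)$.

Algorithm 3 draws the pair $(\alpha,\beta)$ an expected
$$\frac{w_\alpha w_\beta}{d_i(\alpha^+)}\Big(\frac1{2w_\alpha}+\frac\rho{d_i(\alpha^-)}\Big)$$
times. The arc $\alpha\beta$ also arises when the reversed pair is drawn. Adding the two rates and using (1) shows that $\mathcal G_{i+1}$ is an unbiased sample of the exact square.

*Invariants.* Let $\lambda_i=(1-\delta)^{-i}/\rho$, which is at most $2/\rho$ for $i\le M$. We maintain the following.

1. Each edge $e$ induced by a strand of $\mathcal G_i$ of weight $\omega$ has $\omega R_e\le\lambda_i$, with $R_e$ computed from $\mathbf K_i$.
2. $\mathbf D_i+\mathbf B_i\succeq\mathbf D_i/2$.
3. $(1-\delta)^id_0\le d_i\le(1+\delta)^id_0$.
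4. $\mathbf Q_i\succeq\gamma_i\mathbf D_i$, where $\gamma_i=\min\{1/2,\ 1.2^i/(2n^3W)\}$.

For $i=0$, the first invariant holds because $w_eR_e\le1$. The second holds because the strands $(u,u)$ make $\mathbf B_0$ positive semidefinite. The third is trivial. For the fourth, any $\varphi$ vanishing on $S$ satisfies $\varphi(u)^2\le n\mathcal E(\varphi)$, and the total degree is at most $2n^2W$.

*Inductive step.* Assume the invariants for $i$, and consider an edge induced by a concatenation $\alpha\beta$. Its resistance under $\mathbf K_i$ is at most $\lambda_i(1/w_\alpha+1/w_\beta)$. If $\alpha\beta$ is live, this is the triangle inequality through $\alpha^+$. Otherwise, by symmetry, consider the edge from $\alpha^-$ to $S$. Either $\alpha$ meets $S$ and invariant 1 applies directly, or $\alpha$ is live and we again use the triangle inequality through $\alpha^+$.

By (5) and invariant 2, the resistance of this edge under $\mathbf K'$ is at most
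$$\frac{\lambda_i}2\Big(\frac1{w_\alpha}+\frac1{w_\beta}\Big)+\frac1{d_i(\alpha^-)}+\frac1{d_i(\beta^+)}\le\frac{\lambda_i}\omega.$$
Lemma 4 therefore applies to the exact square with $\lambda=2/\rho$.

By (1), each draw adds at most $2d_i(u)/\rho$ to the degree of $u$. The scalar Chernoff bound gives $(1-\delta)d_i\le d_{i+1}\le(1+\delta)d_i$, except with probability $2n\exp(-\delta^2\rho/6)$. The step thus fails with probability at most $6n\exp(-\delta^2\rho/150)\le6ne^{-7\Lambda}$. Over all $M$ steps, the failure probability is at most $e^{-\Lambda}$.

Suppose that the step succeeds. Invariant 3 is immediate, and invariant 1 follows from $\mathbf K_{i+1}\preceq\mathbf K'/(1-\delta)$. Since $\mathbf Q'\preceq\mathbf D_i$,
$$\mathbf D_{i+1}+\mathbf B_{i+1}=2\mathbf D_{i+1}-\mathbf Q_{i+1}\succeq\Big(2-\frac{1+\delta}{1-\delta}\Big)\mathbf D_{i+1}\succeq\frac12\mathbf D_{i+1}.$$
This is invariant 2.

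The matrix $\mathbf D_i^{-1/2}\mathbf B_i\mathbf D_i^{-1/2}$ is symmetric and nonnegative, so invariant 4 bounds its norm by $1-\gamma_i$. Hence
$$\mathbf Q_{i+1}\succeq\frac{1-\delta}{1+\delta}(2\gamma_i-\gamma_i^2)\,\mathbf D_{i+1}\succeq1.2\,\gamma_i\mathbf D_{i+1}.$$
This gives invariant 4.

*Error.* By the invariants, all degrees are at least $1$, the total degree is at most $4n^2W$, and the diagonal of $\mathbf K_{i+1}$ is at most $2n^3W$. Lemma 4 gives
$$\|h_{i+1}-h_i\|_\infty\le\delta\big(2+\tfrac12\ln(8n^5W^2)\big)\le6\delta\Lambda.$$
Summing over the steps yields $\|h_M-h\|_\infty\le\epsilon'/2$.

Finally, $\gamma_M=1/2$. The probability that $M$ successive random arcs of $\mathcal G_M$ are all live is therefore at most $2^{-M}\sqrt{4n^2W}\le\epsilon'/2$. The expected outcome of a pseudo-walk differs from $h_M(x)$ by at most this probability. □

**Theorem 6** *(Undirected Graphs) Let $G$ be connected and undirected, with weights in $[1,W]$. The oracle of Section 4.1 has the following properties.*

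*(a) For every oblivious sequence of at most $T$ operations, with probability at least $1-\eta$ all predictions are within $\epsilon$ of $h$.*

*(b) The expected preprocessing time is $O(m\Lambda^{11}\epsilon^{-4})$.*

*(c) A prediction takes $O(\Lambda^2\epsilon^{-2})$ time. An update at $z$ takes time at most $t_z$, where $\mathbb E\sum_zt_z=O(m\Lambda^4\epsilon^{-2})$.*

Proof. (a) Fix the levels and a prediction with $S\ne\emptyset$. For each $j$, label the set $S\cup C_{j+1}$ by the values of $h$. The harmonic extension of these labels is $h$ itself.

There are at most $T(J+1)\le Tn$ such labelings, and all are independent of the walk graphs. Lemma 5 holds for all of them except with probability $Tne^{-\Lambda}\le\eta/2$. Condition on walk graphs for which it holds.

Let $F_j(x)$ be the expected output of a copy that has reached $x\in C_j$ at level $j$. Its pseudo-walk does one of three things. It first meets $S\setminus C_{j+1}$, and the copy outputs the value of $h$ there. It first meets some $z\in C_{j+1}$, and the expected output is $F_{j+1}(z)$. Or it meets neither set, and the output is $0$. Lemma 5 therefore gives
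$$\max_{C_j}|F_j-h|\le\epsilon'+\max_{C_{j+1}}|F_{j+1}-h|,$$
where the last term is zero for $j=J$. Hence $|F_0-h|\le(J+1)\epsilon'=\epsilon/2$. The copies are conditionally independent, so the Hoeffding bound in the proof of Theorem 3 completes (a).

(b) Assign to every strand a *seed*, which is a node on it. In $\mathcal G_0$ the seed is an endpoint. A strand made in step 1 of Algorithm 3 inherits the seed of the strand that it extends. A strand made in step 2 has seed $u$.

Each $\mathcal G_i$ then has at most $\rho\nu(u)$ strands with seed $u$. Using alias tables for the random arcs, all the walk graphs are built in $O(M\rho\nu(V))$ time.

To extract a list from a pseudo-walk, expand its pointers depth first and stop on entering $C_{j+1}$. Skip any strand that has already been completely expanded, in either direction, during this extraction. All nodes of such a strand are already listed, so skipping it does not change the result.

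Every completely expanded strand has its seed in the list, and at most $M+1$ strands are expanded only partly. The extraction thus takes $O(M+M\rho\,\nu(\text{list}))$ time.

The pseudo-walks from $C_j$ are independent of $C_{j+1}$. By Lemma 1, their lists have expected total $\nu$-measure at most $2\nu(V)$ per copy. This also holds for $j=J$, since $|C_J|=1$. The expected total over all levels and copies is
$$O(NJ\nu(V))=O(m\Lambda^3\epsilon^{-2}).\tag{6}$$
Since $M\rho=O(\Lambda^8\epsilon^{-2})$, part (b) follows.

(c) A prediction takes $O(NJ)$ time. An update at $z$ takes $O(\log n)$ time for each list that contains $z$. Since $\nu\ge1$, the bound (6) also applies to the total length of the lists. □

## 5. ONLINE LEARNING AND SELECTIVE SAMPLING AT FULL RANK

We return to the setting of [10]. The graph is connected and undirected, with weights in $[1,W]$ and Laplacian eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$. Distinct nodes $v_1,\dots,v_T$ arrive in an arbitrary order that is fixed in advance. Their labels $y_t\in\{\pm1\}$ are independent of the learner's coins.

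### 5.1 An Equivalent Formulation

For $\mu>0$ and a nonempty labeled set $S$, the LLGC predictor is
$$f_S=\arg\min_f\ \sum_{v\in S}(f(v)-y(v))^2+\mu\mathcal E(f).$$
Unlike the kernel formulation in [10], we leave constant functions unpenalized and use every observed label. Put $\mathbf A_S=\mu\mathbf L+\sum_{v\in S}\mathbf e_v\mathbf e_v^\top$, and define the *variance* $r_S(v)=\mathbf e_v^\top\mathbf A_S^{-1}\mathbf e_v$.

Both quantities reduce to label propagation. Attach to each node $v$ a pendant node $v'$ by an edge of weight $1/\mu$. If we label $v'$ for each $v\in S$, the harmonic function equals $f_S$ on $V$. Unlabeled pendant nodes have no effect.

For variances, also attach *probes* $v^{(i)}$ by edges of weight $2^i/\mu$. Give label $0$ to the nodes $u'$ with $u\in S$, and label $1$ to a single probe $v^{(i)}$. By the Sherman–Morrison identity, the harmonic value at $v$ is
$$p_i=\frac{2^ir_S(v)}{1+2^ir_S(v)}.$$

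We have $1/(1+\mu nW)\le r_S(v)\le1+n/\mu$. So logarithmically many integers $i$ suffice to include one with $p_i\in[0.4,0.6]$. Estimate every $p_i$ to within $1/20$, by inserting the label of the probe, predicting at $v$, and deleting the label. Choose any estimate $\hat p_i\in[1/4,3/4]$.

On $[0.2,0.8]$, the derivative of $\ln(p/(1-p))$ is at most $6.25$, and $e^{6.25/20}<\sqrt2$. Therefore
$$\hat r=\sqrt2\cdot2^{-i}\frac{\hat p_i}{1-\hat p_i}\quad\text{satisfies}\quad r_S(v)\le\hat r\le2r_S(v).\tag{7}$$

### 5.2 Algorithm

The *online learner* predicts the sign of an $\epsilon$-accurate estimate of the LLGC prediction, and then inserts the true label.

The sampler of [10] tests the variance with respect to nodes that it selected earlier. Implementing that rule with an oracle would make later updates depend on the oracle's coins. We instead use the variance with respect to all earlier nodes. Let $V_t=\{v_1,\dots,v_{t-1}\}$ and $r_t=r_{V_t}(v_t)$ for $t\ge2$. Let $S_t\subseteq V_t$ be the set of nodes queried before round $t$.

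---
**Algorithm 4** Full-Rank Selective Sampling

**Input:** $\mu>0$, $\epsilon\in(0,1)$, $\theta\ge80\ln n$. Build two independent oracles.

**for** $t=1,\dots,T$:
1. Use the first oracle to estimate $f_{S_t}(v_t)$ to within $\epsilon$, and predict its sign. The first prediction is arbitrary.
2. Use the second oracle to compute $\hat r_t$ as in (7). Set $\pi_t=\min\{1,\theta\hat r_t\}$. Use $\pi_t=1$ if $t=1$ or no estimate is available.
3. With probability $\pi_t$, query $y_t$ and give it to $v_t'$ in the first oracle.
4. Give label $0$ to $v_t'$ in the second oracle.

---

Both oracles receive oblivious sequences, and each node of the enlarged graph is updated at most twice. We take $\eta=n^{-3}$ and rescale the weights to be at least $1$.

By Theorem 6, both algorithms run in **$\tilde O(m\epsilon^{-4})$ expected total time**, including preprocessing. Here $\tilde O$ also hides logarithms of $W$ and $\mu+1/\mu$. Alternatively, Theorem 3 gives $\tilde O(\epsilon^{-2})$ time in every round with high probability, after $\tilde O(n^3\epsilon^{-2})$ expected preprocessing.

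### 5.3 Theoretical Analysis

Our bounds use the whole spectrum through
$$\Gamma=\ln n+\sum_{i=2}^n\ln\Big(1+\frac1{\mu\sigma_i}\Big).$$
Adding $v_t$ multiplies $\det\mathbf A_{V_t}$ by $1+r_t$. The matrix-tree theorem gives $\det\mathbf A_{\{v_1\}}=n^{-1}\prod_{i\ge2}\mu\sigma_i$. Comparing with $\det(\mu\mathbf L+\mathbf I)$ yields
$$\sum_{t=2}^T\ln(1+r_t)\le\Gamma.\tag{8}$$

The next lemma shows that our query rule still controls the variance with respect to the queried nodes.

**Lemma 7** *Condition on estimates with $r_t\le\hat r_t\le2r_t$ for all $t\ge2$. Then $\sum_t\pi_t\le1+3\theta\Gamma$. With probability at least $1-n^{-3}$, every round with $\pi_t<1$ has $r_{S_t}(v_t)\le4/\theta$.*

Proof. The first claim follows from (8), since $\min\{1,2\theta r_t\}\le3\theta\ln(1+r_t)$.

For the second, fix $t\ge2$. Put $\bar{\mathbf A}_t=\mathbb E\mathbf A_{S_t}$ and $g=\mathbf A_{V_t}^{-1}\mathbf e_{v_t}$. Then $g\ge0$ and $\sum_{i<t}g(v_i)=1$. For $2\le i<t$, the maximum principle and monotonicity give $g(v_i)\le r_{V_t}(v_i)\le r_i$. For every $f$ we also have
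$$f(v_t)=\mu\mathcal E(g,f)+\sum_{i<t}g(v_i)f(v_i).\tag{9}$$
Apply the Cauchy–Schwarz inequality to (9). Using $\pi_1=1$ and $1/\pi_i\le1+1/(\theta r_i)$ for $i\ge2$, we obtain
$$\mathbf e_{v_t}^\top\bar{\mathbf A}_t^{-1}\mathbf e_{v_t}\le\mu\mathcal E(g)+\sum_{i<t}\frac{g(v_i)^2}{\pi_i}\le r_t+\frac1\theta.$$
The last step uses (9) with $f=g$. If $\pi_t<1$, the right-hand side is at most $2/\theta$.

The matrices $\bar{\mathbf A}_t$ increase with $t$. So every nondeterministic summand of $\bar{\mathbf A}_t^{-1/2}\mathbf A_{S_t}\bar{\mathbf A}_t^{-1/2}$ has norm at most $2/\theta$. The deterministic part can be split into equally small pieces. The matrix Chernoff inequality gives $\mathbf A_{S_t}\succeq\bar{\mathbf A}_t/2$, except with probability $ne^{-\theta/16}\le n^{-4}$. A union bound over $t$ finishes the proof. □

**Theorem 8** *(Mistake Bound) For every order and labeling fixed in advance, with probability at least $1-n^{-3}$ the number of mistakes of the online learner is at most*
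$$1+\Gamma+\frac1{(1-\epsilon)^2}\min_f\Big\{\sum_{t=1}^T(f(v_t)-y_t)^2+\mu\mathcal E(f)\Big\}.$$

Proof. Let $a_t=f_{V_t}(v_t)$. Completing the square shows that adding the label $y_t$, for $t\ge2$, raises the minimum of the LLGC objective by $(y_t-a_t)^2/(1+r_t)$. This is the ridge regression identity of [22].

If the estimates are accurate, a mistake implies $y_ta_t\le\epsilon$. On such a round,
$$1=\frac1{1+r_t}+\frac{r_t}{1+r_t}\le\frac{(y_t-a_t)^2}{(1-\epsilon)^2(1+r_t)}+\ln(1+r_t).$$
Sum over the mistakes and apply (8). □

For selective sampling we use the noise model of [4, 10]. The labels are independent, with $\mathbb Ey_t=f^*(v_t)$ for some $f^*:V\to[-1,1]$. The regret is the expected number of mistakes minus that of $\mathrm{sign}(f^*)$.

**Theorem 9** *(Regret and Label Complexity) In this model, let*
$$\Delta=\epsilon+2\sqrt{\mu\mathcal E(f^*)/\theta}+6\sqrt{(\ln n)/\theta},\qquad T_\Delta=|\{t:|f^*(v_t)|\le\Delta\}|.$$
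*Algorithm 4 makes at most $2+3\theta\Gamma$ queries in expectation, and its regret is at most $\Delta T_\Delta+3\theta\Gamma+3$.*

Proof. The query bound follows from Lemma 7 and the failure probability of the second oracle.

The sets $S_t$ are independent of the labels, so we may condition on them. Consider a round with $r_{S_t}(v_t)\le4/\theta$, and put $g=\mathbf A_{S_t}^{-1}\mathbf e_{v_t}$. As in (9),
$$f_{S_t}(v_t)-f^*(v_t)=\sum_{v_i\in S_t}g(v_i)\big(y_i-f^*(v_i)\big)-\mu\mathcal E(g,f^*),$$
where $\mu\mathcal E(g)+\sum_{v_i\in S_t}g(v_i)^2\le4/\theta$. The last term of the display is at most $2\sqrt{\mu\mathcal E(f^*)/\theta}$ in absolute value. By Hoeffding's inequality, the sum exceeds $6\sqrt{(\ln n)/\theta}$ in absolute value with probability at most $2n^{-4}$.

Including the failures of the two oracles and of Lemma 7, the following holds with probability at least $1-5n^{-3}$. Every round with $\pi_t<1$ has an estimate within $\Delta$ of $f^*(v_t)$, and at most $1+3\theta\Gamma$ rounds have $\pi_t=1$.

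Disagreeing with $\mathrm{sign}(f^*(v_t))$ costs $|f^*(v_t)|$ in regret. The rounds with $\pi_t<1$ thus cost at most $\Delta T_\Delta$. Each other round costs at most $1$, and the failure event costs at most $5n^{-2}\le2$. □

For $\theta=\max\{4T^\kappa,80\ln n\}$, every unqueried node has variance at most $T^{-\kappa}$ with high probability. The label complexity is then $O((T^\kappa+\log n)\Gamma)$. This has the form of the bound stated in [10], with $\Gamma$ in place of $d\log T$ and no truncation of the kernel.

## 6. CONCLUSIONS

On a fixed graph and for oblivious operations, label propagation can be maintained to additive error $\epsilon$ without reducing the graph to a low-rank kernel. For every Markov chain, each operation takes $\tilde O(\epsilon^{-2})$ time after polynomial preprocessing. For connected undirected graphs with polynomially bounded weights, a whole online run takes $\tilde O(m\epsilon^{-4})$ expected time.

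The results are theoretical. We ran no experiments, and the logarithmic factors in Theorem 6 are large. We do not obtain near-linear preprocessing and worst-case updates in the same structure. Our accuracy guarantees also do not cover changing edges, or adversaries that react to the predictions. These remain open.
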